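# Convergence of Well-Structured Datalog° Programs over Infinite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a Datalog° program has finitely many ground atoms, its iterative evaluation converges over every stable commutative semiring. Arithmetic on keys makes the number of ground atoms infinite, and Parikh's theorem, on which the finite theory was built, then fails. We show that stability still suffices in three settings, provided the program and its input mention finitely many semiring elements.

1. Evaluation terminates if the rules are monotone with respect to a well-quasi-order on the ground atoms.
2. Evaluation terminates over every structure on which all Boolean Datalog programs terminate. There, a fixed program needs $O(p+1)$ steps over $p$-stable semirings.
3. Each individual atom converges in translation-invariant counter programs, which express exact reachability in vector addition systems.

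With no restriction on the rules, each atom converges over all 1-stable semirings, but not over all 2-stable semirings. Our main tool is a version of Parikh's theorem that holds up to absorption.

## 1. Introduction

Datalog° [2] replaces the Boolean connectives of Datalog by the operations of a commutative semiring. A program is evaluated by applying its rules repeatedly, starting from zero. Abo Khamis et al. [2] proved that this process converges for every program exactly when the semiring is *stable*. For a $p$-stable semiring and $n$ ground atoms, their bound was exponential in $n$. Im, Moseley, Ngo and Pruhs [10] made it polynomial by sharpening Parikh's theorem. Frisk et al. [7] then reached $(2p+2)n$, which is tight up to a constant factor.

All of these results need $n$ to be finite, and a rule as simple as $R(x) \leftarrow a\otimes R(x+1)$ has infinitely many ground atoms. In the Boolean case, two established theories explain when iteration over an infinite domain terminates: constraint databases [12, 17] and well-structured transition systems [1, 6]. We ask whether their guarantees survive when truth values are replaced by elements of a stable semiring.

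The bound in [10] has a second parameter, the number of distinct semiring elements in the program and its input. **Throughout, we keep this number finite and allow $n$ to be infinite.** Some such assumption is needed, since $R(x)\leftarrow\min(1/x,R(x+1))$ diverges over the nonnegative tropical semiring.

**Our Contributions.** Call a program *well-structured* if its ground atoms are well-quasi-ordered and each rule for an atom can be imitated at every larger atom. Examples include coverability in Petri nets with resets and transfers, lossy channel systems, and nonlinear recursion through monotone functions on $\mathbb N^e$. Section 2 gives the definitions.

**Theorem 1.1.** *The iterative evaluation of a well-structured program over a stable commutative semiring terminates. For $p$-stable semirings, the number of steps has a bound that depends only on the rules and on $p$. This bound is computable if the program is effective.*

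For finitely many atoms, this is the convergence theorem of [2]. For the Boolean semiring and linear rules, it is the termination of backward analysis for strongly monotone well-structured systems [1, 6]. The bound can grow arbitrarily fast with $p$ (Proposition 6.1).

For constraint databases we obtain an exact characterization and a linear dependence on $p$.

**Theorem 1.2.** *The following are equivalent for a structure $\mathfrak A$.*

1. *Every Datalog program over $\mathfrak A$ terminates.*
2. *Every Datalog° program over $\mathfrak A$ terminates over every stable commutative semiring.*
3. *For every finite set of rules over $\mathfrak A$, input facts included, there is a constant $C$ such that evaluation terminates within $C(p+1)$ steps, for every $p$ and all weights from any $p$-stable commutative semiring.*

For instance, condition (1) holds for dense order constraints [12] and for gap-order constraints on the integers [17].

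Programs that track exact counter values may derive new atoms forever. For them we ask whether each atom eventually reaches a final value.

**Theorem 1.3.** *Every atom of a translation-invariant counter program converges over every stable commutative semiring.*

This covers sums over all runs between two configurations of a vector addition system, and the branching and pushdown variants of these sums. Finally, we determine when a hypothesis on the rules is needed at all.

**Theorem 1.4.** *Over a 1-stable commutative semiring, every atom of every program converges. Over some 2-stable commutative semiring, some counter program has an atom that does not converge.*

**Related Works.** For idempotent semirings without infinite ascending chains, Theorem 1.1 follows from the usual well-quasi-order argument. Stable semirings can have such chains even when they are finitely generated (Section 7.2). The arguments of [2, 10] instead use Parikh's theorem [16], which is false for vector addition systems [9].

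We take from [2, 10] the idea of absorbing a term into a geometric progression. The use of ideals as limit states is standard [5, 8]. Our induction on downward-closed sets was suggested by the Noetherian induction that finds progressions in the orbit of a single map [4]. The amalgamation of runs in Section 7.1 goes back to Jančar [11] and Leroux [14], and was extended in [3, 15]. Leroux also replaces monoids by lattice approximations and inducts on dimension. We know of no earlier convergence theorem for these infinite systems over general stable semirings.

**Paper Organization.** Section 2 fixes definitions and Section 3 outlines the argument. Sections 4 and 5 prove our version of Parikh's theorem. Section 6 proves Theorems 1.1 and 1.2, and Section 7 proves Theorems 1.3 and 1.4. Section 8 concludes.

## 2. Background

### 2.1. Semirings

All semirings $(S,\oplus,\otimes,0,1)$ are commutative. Write $u^{(p)}=1\oplus u\oplus\dots\oplus u^p$. The element $u$ is *$p$-stable* if $u^{(p)}=u^{(p+1)}$. In that case $u^{(k)}=u^{(p)}$ for all $k\ge p$, and hence

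$$u^{(p)}\oplus u^k=u^{(p)}\qquad\text{for all }k>p. \tag{1}$$

The semiring is *$p$-stable* if all its elements are. As in [2], it is *stable* if each element is $p$-stable for some $p$, which may depend on the element.

An infinite family has sum $s$ if all its sufficiently large finite subfamilies, under inclusion, have sum $s$. In a stable semiring, the stability of $1$ gives a $k$ such that $k$ copies and $k+1$ copies of any element have the same sum. So every family with finitely many distinct values has a sum.

### 2.2. Datalog° and Its Grounding

A *program over a structure* $\mathfrak A$ is a finite set of rules

$$R_0(\mathbf x_0)\leftarrow a\otimes R_1(\mathbf x_1)\otimes\dots\otimes R_k(\mathbf x_k)\quad\text{if }\varphi .$$

Here $a\in S$, the variables range over $\mathfrak A$, and $\varphi$ is a conjunction of equalities and relations of $\mathfrak A$. Rules may mention elements of $\mathfrak A$. The finitely many input facts are treated as rules with $k=0$. Datalog is the case of the Boolean semiring.

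Instantiating the variables gives a *ground program*. In general, a ground program consists of a set $Q$ of atoms and a family of ground rules

$$x\leftarrow r(y_1,\dots,y_k),\qquad x,y_1,\dots,y_k\in Q.$$

The *label* $r$ belongs to a finite set $\{1,\dots,\sigma\}$. It determines the arity $k$ and a weight $a_r\in S$. Both $Q$ and the family of rules may be infinite.

The immediate consequence operator $f$ gives $x$ the sum, over all rules with head $x$, of $a_r$ times the current values of $y_1,\dots,y_k$. Let $f_x^{(q)}$ be the value of $x$ after $q$ steps from zero. The atom $x$ *converges* if $f_x^{(q)}$ is eventually constant. Evaluation *terminates within $q$ steps* if $f_x^{(q)}=f_x^{(q+1)}$ for all $x$ simultaneously.

### 2.3. Parse Trees and Parikh Images

A *parse tree* for $x$ consists of a rule $x\leftarrow r(y_1,\dots,y_k)$ and parse trees for $y_1,\dots,y_k$. Its *size* is its number of rules, and its *depth* is the largest number of rules on a branch. Its *shape* is its tree of labels. A *wedge* is a parse tree in which one atom, the *hole*, is left unexpanded. Unlike [10], we allow the hole to differ from the root, and we allow the empty wedge.

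Give each label a *cost* $w_r\in\mathbb N^d$, and let $\Psi(T)$ be the total cost of a tree or wedge $T$. Put

$$A(x)=\{\Psi(T): T\text{ is a parse tree for }x\},\qquad A(I)=\bigcup_{x\in I}A(x).$$

By default $d=\sigma$ and the costs are the unit vectors. Then $\Psi(T)$ is the Parikh image of $T$, and its 1-norm $|\Psi(T)|$ is the size of $T$. Other costs appear only inside proofs.

Let $Z(v)=\bigotimes_r a_r^{v_r}$. The usual expansion remains valid (see the appendix).

**Lemma 2.1.** *Over a stable semiring all iterates are defined, and $f_x^{(q)}$ is the sum of $Z(\Psi(T))$ over the parse trees $T$ for $x$ of depth at most $q$.*

A *linear set* has the form $s+\mathbb Ng_1+\dots+\mathbb Ng_k$ with $s,g_i\in\mathbb N^d$ and $g_i\neq0$. A *semilinear set* is a finite union of linear sets. Parikh's theorem says that $A(x)$ is semilinear when $Q$ is finite.

### 2.4. Well-Structured Programs

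A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has an infinite nondecreasing subsequence. A *downset* is a downward-closed set. An *ideal* is a nonempty downset in which any two elements have a common upper bound. We use the following standard facts [8].

- A wqo has no infinite strictly decreasing chain of downsets.
- Every downset of a wqo is the union of its finitely many maximal ideals.
- An ideal covered by finitely many downsets lies in one of them.
- A finite product of wqos is a wqo, and its ideals are the products of ideals.

**Definition 2.2.** A ground program is *well-structured* if $Q$ has a wqo with the following property. For every rule $x\leftarrow r(y_1,\dots,y_k)$ and every $x'\ge x$, there is a rule $x'\leftarrow r(y'_1,\dots,y'_k)$ with $y'_j\ge y_j$ for all $j$.

It is *effective* if the order is decidable and, given $r,y_1,\dots,y_k$, one can compute the minimal heads of the $r$-rules whose bodies dominate $(y_1,\dots,y_k)$.

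By induction on depth, every shape of a parse tree for $x$ is also the shape of a parse tree for each $x'\ge x$. In particular $A(x)\subseteq A(x')$.

**Example 1.** Suppose transition $t$ of a Petri net has weight $a_t$, consumes $b_t$ and produces $c_t$. The rules

$$R(x)\leftarrow a_t\otimes R(x-b_t+c_t)\ \text{ if }x\ge b_t,\qquad R(x)\leftarrow 1\ \text{ if }x\ge m$$

sum the weights of all runs from $x$ that cover $m$. This program is well-structured. It remains so if we add rules $R(x)\leftarrow a\otimes R(h_1(x))\otimes R(h_2(x))$ for arbitrary monotone functions $h_1,h_2$.

### 2.5. Counter Programs

A *counter program* is a program over $\mathbb N$ in which each guard is a system of linear equations, possibly inhomogeneous, in the arguments of the rule's atoms.

It is *translation-invariant* if the following holds for each predicate $R$ and each vector $c\ge0$. Whenever a wedge has root $R(x)$ and hole $R(y)$, some wedge of the same shape has root $R(x+c)$ and hole $R(y+c)$.

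**Example 2.** Branching vector addition systems have rules

$$R(x_1+\dots+x_k+b)\leftarrow a\otimes R_1(x_1)\otimes\dots\otimes R_k(x_k),\qquad b\in\mathbb Z^e.$$

To translate a wedge, add $c$ along the path to its hole.

Pushdown vector addition systems have rules $R(x,z)\leftarrow a\otimes R_1(x,y)\otimes R_2(y,z)$ and $R(x,x+b)\leftarrow a$. To translate by $(c',c'')$, add $c'$ to the counters on the left of the hole and $c''$ to those on its right.

## 3. Technical Overview

By (1), the beginning of a geometric progression absorbs all its later terms. We record this fact at the level of exponents.

Fix any *index function* $\pi:\mathbb N^d\setminus\{0\}\to\mathbb N$. Call $C\subseteq\mathbb Z^d$ *closed* if, for all $a\in\mathbb Z^d$ and nonzero $g\in\mathbb N^d$,

$$a,\ a+g,\ \dots,\ a+\pi(g)g\in C\quad\Longrightarrow\quad a+\mathbb Ng\subseteq C.$$

Let $\mathrm{cl}(A)$ be the smallest closed set containing $A$. Parikh images of well-structured programs need not be semilinear, but they can be made semilinear without leaving their closure.

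**Theorem 3.1.** *For every well-structured program, every set $I$ of atoms and every index function, there is a semilinear set $X$ with*

$$A(I)\subseteq X\subseteq \mathrm{cl}(A(I)).$$

The proof works modulo a subgroup $H$ of $\mathbb Z^d$ and builds a finite graph on the maximal ideals of $Q$. If some cycle has cost outside $H$, we add that cost to $H$ and settle one ideal by induction. All sufficiently large atoms of this ideal can then be replaced by constants. If no such cycle exists, we contract a strongly connected component. In both cases the rule bodies are confined to a smaller downset, and we apply induction again.

The following lemma turns statements about closure into convergence.

**Lemma 3.2.** *Let $S$ be stable, and choose $\pi$ so that each $Z(g)$ is $\pi(g)$-stable. If*

$$A(x)\subseteq\mathrm{cl}\{v\in A(x):|v|\le q\}, \tag{2}$$

*then $f_x^{(q')}=f_x^{(q)}$ for all $q'\ge q$.*

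Every semilinear set lies in the closure of a finite subset of itself, so Theorem 3.1 gives (2) for each atom. Because it also applies to infinite sets $I$, a single $q$ will work for all atoms.

## 4. Closure under Progressions

For a subgroup $\Lambda\subseteq\mathbb Z^d$, write $\Lambda^+=\Lambda\cap\mathbb N^d$. This monoid is generated by its minimal nonzero elements, and by Dickson's lemma there are finitely many of them.

**Lemma 4.1.**

(a) *Closure commutes with translations, and $\mathrm{cl}(A)+\mathrm{cl}(B)\subseteq\mathrm{cl}(A+B)$.*

(b) *A linear set $s+\sum_i\mathbb Ng_i$ lies in the closure of its finite "box" $\{s+\sum_i k_ig_i:0\le k_i\le\pi(g_i)\}$. A semilinear subset of $\mathrm{cl}(A)$ lies in the closure of a finite subset of $A$.*

(c) *Let $M$ be any submonoid of $\mathbb N^d$, and let $\Lambda=M-M$. Then $s+\Lambda^+\subseteq\mathrm{cl}(M)$ for some $s\in M$.*

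*Proof.* (a) Translates of closed sets are closed. Thus $a+\mathrm{cl}(B)=\mathrm{cl}(a+B)$, which gives $A+\mathrm{cl}(B)\subseteq\mathrm{cl}(A+B)$. Apply this inclusion once to each summand.

(b) The box is a sum of progressions, so the first claim follows from (a). Each application of the closure rule has finitely many premises. Hence each box point that lies in $\mathrm{cl}(A)$ is derived from finitely many points of $A$.

(c) Write the generators of $\Lambda^+$ as $g_i=m_i-m'_i$ with $m_i,m'_i\in M$, and put $s=\sum_i\pi(g_i)m'_i$. The box of $s+\Lambda^+$ lies in $M$. Now apply (b). ∎

## 5. Parikh's Theorem for Well-Structured Programs

This section proves Theorem 3.1, for arbitrary costs in $\mathbb N^d$.

Whenever $x\leftarrow r(\mathbf y)$ is a rule and $x'\ge x$, we may add the rule $x'\leftarrow r(\mathbf y)$. By the remark after Definition 2.2, this changes none of the sets $A(x)$. Call a well-structured program a *grammar* if it is closed under this operation. Call a subset of $\mathbb N^d$ *well-structured* if it is $A(I)$ for some grammar and some $I$.

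Two operations produce further well-structured sets.

- We may keep only the trees that use a prescribed set of labels, or whose cost has a prescribed value in one coordinate. To do so, attach this finite information about the subtree to each atom, and compare only atoms with equal attachments.
- We may add a finitely generated submonoid of $\mathbb N^d$. To do so, introduce a new incomparable atom, with rules of cost zero leading to $I$ and one loop for each generator.

Let $H$ be a subgroup of $\mathbb Z^d$ generated by vectors in $\mathbb N^d$. Call $A\subseteq\mathbb N^d$ *$H$-tame* if there is a semilinear *witness* $X$ with

$$A\subseteq X+H,\qquad X\subseteq\mathrm{cl}(A+H).$$

Finite sets are $H$-tame. By Lemma 4.1(a), so are finite unions and sums of $H$-tame sets. The set $\mathrm{cl}(A+H)$ is invariant under $H$, and therefore

$$A\subseteq A'+H,\quad A'\subseteq\mathrm{cl}(A+H),\quad A'\text{ is }H\text{-tame}\quad\Longrightarrow\quad A\text{ is }H\text{-tame}. \tag{3}$$

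We show that every well-structured set is $H$-tame for every such $H$. Theorem 3.1 is the case $H=\{0\}$.

Suppose this fails. Choose a counterexample with $d$ minimal, and fix its index function. Then choose $H$ maximal among the subgroups for which a counterexample exists. This is possible because $\mathbb Z^d$ has no infinite ascending chain of subgroups.

### 5.1. Sets with a Pumping Direction

**Lemma 5.1.** *If $B$ is well-structured and $B+g\subseteq B$ for some $g\in\mathbb N^d\setminus H$, then $B$ is $H$-tame.*

*Proof.* Let $C=\mathrm{cl}(B+H)$ and $H'=H+\mathbb Zg$. Since $C+g\subseteq C$, any finite subset of $C+\mathbb Zg$ can be moved into $C$ by adding a large multiple of $g$. It follows that $C+\mathbb Zg$ is closed, so it contains $\mathrm{cl}(B+H')$.

By the maximality of $H$, the set $B$ is $H'$-tame. Let $s+M$ be one of the linear sets of a witness, where $M$ is the monoid of its periods. Its box lies in $C+\mathbb Zg$. Hence $s+ng+M\subseteq C$ for some $n\ge0$, and so

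$$s+ng+(M+\mathbb Ng+H^+)\subseteq C.$$

Let $\Lambda$ be the group generated by the monoid in parentheses. It contains $H'$. By Lemma 4.1(c), $C$ contains a linear set $Y=t+\Lambda^+$ with $t\in s+\Lambda$.

Call a coordinate *free* if it is zero throughout $H$. Since $H$ is generated by nonnegative vectors, some vector of $H^+$ is positive in all other coordinates. Consider $v\in B\cap(s+M+H')$. If $v_i\ge t_i$ for every free $i$, then $v-t+h\in\Lambda^+$ for a suitable $h\in H^+$, so $v\in Y+H$. Otherwise $v$ lies in one of the finitely many slices

$$\{v\in B:v_i=c\},\qquad i\text{ free},\quad 0\le c<t_i.$$

After coordinate $i$ is deleted, such a slice is a well-structured subset of $\mathbb N^{d-1}$, and $H$ is a subgroup of $\mathbb Z^{d-1}$. Restrict $\pi$ to vectors whose $i$th coordinate is zero. By the minimality of $d$, the slice is $H$-tame.

The sets $Y$ and the witnesses for the slices together form a witness for $B$. ∎

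### 5.2. Rules between Ideals

**Lemma 5.2.** *For every set $I$ of atoms of a grammar, there are finitely many tuples $(r;Y_1,\dots,Y_k)$, called the limit rules of $I$, with the following properties.*

(a) *Each $Y_j$ is an ideal with $A(Y_j)\ne\emptyset$, and $w_r+\sum_jA(Y_j)\subseteq A(I)$.*

(b) *If a parse tree begins with $x\leftarrow r(y_1,\dots,y_k)$ and $x\in I$, then some limit rule with label $r$ has $y_j\in Y_j$ for all $j$.*

*Thus $A(I)$ is the union of the sums in (a). If all body atoms of the grammar lie in a downset, then so does every $Y_j$.*

*Proof.* For each label $r$, take the downward closure of the set of bodies of $r$-rules with heads in $I$. Write it as a finite union of products of ideals, and discard the products in which some $A(Y_j)$ is empty. This gives (b) and the last claim.

For (a), any tuple in $Y_1\times\dots\times Y_k$ is dominated by the body of such a rule, and $A$ is monotone. ∎

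Consider the wqo of a counterexample. Among its downsets, choose a minimal $W$ such that some grammar $G$ with atom set $W$ has a set $A(I)$ that is not $H$-tame. Then $W\neq\emptyset$.

**Lemma 5.3.** *If all body atoms of a grammar on $W$ lie in a downset $W'\subsetneq W$, then every set $A(I')$ of that grammar is $H$-tame.*

*Proof.* By Lemma 5.2, $A(I')$ is a finite union of sums $w_r+\sum_jA(Y_j)$ with $Y_j\subseteq W'$. Restricting the grammar to $W'$ does not change $A(Y_j)$. These sets are therefore $H$-tame by the minimality of $W$. ∎

### 5.3. Shrinking the Set of Atoms

Form a finite directed multigraph whose vertices are the maximal ideals of $W$. For each vertex $Y$, each limit rule $(r;Y_1,\dots,Y_k)$ of $Y$ in $G$, and each $j$ such that $Y_j$ is a vertex, add an arc $Y\to Y_j$. The *costs* of this arc are the elements of the nonempty set

$$w_r+\sum_{i\ne j}A(Y_i).$$

A cost of a walk is a sum of one cost from each of its arcs. By Lemma 5.2(a), if a walk from $Y$ to $Y'$ has a cost $t$, then $t+A(Y')\subseteq A(Y)$.

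**Case i: some closed walk has a cost $g\notin H$.**

Let $Y$ be its initial vertex. Then $A(Y)+g\subseteq A(Y)$, so Lemma 5.1 gives a witness $X=\bigcup_{j=1}^m(s_j+M_j)$ for $A(Y)$. By Lemma 4.1(b), $X\subseteq\mathrm{cl}(F+H)$ for some finite $F\subseteq A(Y)$.

Since $Y$ is a maximal ideal, it has an element $z$ that satisfies $F\subseteq A(z)$ and lies in no other maximal ideal. Indeed, each of these finitely many requirements is met by some element of $Y$, and we take a common upper bound.

Let $O=\{x\in W:x\ge z\}$. Then $O\subseteq Y$, and so

$$F\subseteq A(x)\subseteq X+H\qquad\text{for all }x\in O. \tag{4}$$

Build a grammar $G'$ on $W$ as follows. In each rule of $G$, delete the body atoms that lie in $O$. For each deleted atom, choose an index $j\le m$ and add $s_j$ to the cost. Make these choices in all possible ways. The new label records the old label, the deleted positions and the chosen indices. All body atoms of $G'$ lie in the smaller downset $W\setminus O$.

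For $J\subseteq\{1,\dots,m\}$, let $B_J$ be the set of costs of the $G'$-trees that have their root in $I$ and use exactly the indices in $J$. Put

$$M_J=\sum_{j\in J}M_j,\qquad A'=\bigcup_J(B_J+M_J).$$

We check the three hypotheses of (3) for $A=A(I)$.

- **$A(I)\subseteq A'+H$.** Cut a $G$-tree at its highest non-root atoms that lie in $O$. By (4), each removed subtree has its cost in some $s_j+M_j+H$. Choose that index $j$ for it.
- **$A'\subseteq\mathrm{cl}(A(I)+H)$.** Each element of $A'$ lies in a set $t+X+\dots+X$. Here $t$ is the original cost of the rules of a $G'$-tree, and there is one copy of $X$ for each deleted atom. By (4), $t+F+\dots+F\subseteq A(I)$. Now use $X\subseteq\mathrm{cl}(F+H)$ and Lemma 4.1(a).
- **$A'$ is $H$-tame.** If $M_J\not\subseteq H$, Lemma 5.1 applies to the well-structured set $B_J+M_J$. Modulo $H$, the union of the remaining sets is generated from $I$ by the part of $G'$ that uses only indices $j$ with $M_j\subseteq H$. This union is $H$-tame by Lemma 5.3.

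Thus $A(I)$ is $H$-tame, a contradiction.

**Case ii: all costs of all closed walks lie in $H$.**

Choose a strongly connected component $\mathcal K$ with no incoming arcs. Two walks in $\mathcal K$ with the same endpoints have congruent costs modulo $H$, because the same return walk closes both. So a finite set $B\subseteq\mathbb N^d$, containing $0$, represents all costs of walks in $\mathcal K$ modulo $H$.

Let $W'$ be the union of the vertices outside $\mathcal K$ and of all non-maximal ideals that occur in limit rules of vertices. This is a finite union of ideals, none of which contains a vertex of $\mathcal K$. Hence $W'\subsetneq W$.

We claim that every parse tree contains a rule whose body lies in $W'$, such that the wedge above this rule has its cost in $B+H$. Start at the root, with a vertex $Y$ that contains the root atom. Take the limit rule given by Lemma 5.2(b).

- If all its ideals lie in $W'$, stop.
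- Otherwise one of them, $Y_j$, belongs to $\mathcal K$. So does $Y$, since $\mathcal K$ has no incoming arcs. Continue at the $j$th child, with the vertex $Y_j$.

The process stops at a leaf at the latest. The cost of the traversed wedge is zero or a cost of a walk in $\mathcal K$. This proves the claim.

Define $G'$ with labels $(t,r)$ of cost $t+w_r$, for $t\in B$. Include the rule $x\leftarrow(t,r)(\mathbf y)$ whenever $\mathbf y$ lies in $W'$ and, for some $x'$, the grammar $G$ has both

- a wedge with root $x$, hole $x'$ and cost in $t+H$, and
- the rule $x'\leftarrow r(\mathbf y)$.

Heads may still be increased, so $G'$ is a grammar. Every $G'$-tree expands to a $G$-tree of congruent cost. By the claim and induction on size, every $G$-tree arises in this way. So the two grammars generate the same set from $I$ modulo $H$. Lemma 5.3 shows that this set is $H$-tame, again a contradiction.

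This proves Theorem 3.1. ∎

## 6. Bounding the Number of Iterations

*Proof of Lemma 3.2.* For a finite set $F\subseteq\mathbb N^d$, write $Z(F)=\bigoplus_{v\in F}Z(v)$. Take $F=\{v\in A(x):|v|\le q\}$, and let

$$C=F\cup\{v\in\mathbb N^d:Z(F)\oplus Z(v)=Z(F)\}.$$

We show that $C$ is closed. Suppose it contains the distinct vectors $a,a+g,\dots,a+\pi(g)g$. Adding them to $F$ does not change $Z(F)$. Hence

$$Z(F)=s\oplus\bigl(Z(a)\otimes Z(g)^{(\pi(g))}\bigr)$$

for some $s\in S$. By (1), $a+kg\in C$ for all $k>\pi(g)$.

It follows from (2) that $A(x)\subseteq C$. A tree for $x$ of depth greater than $q$ has its Parikh image outside $F$, so $Z(F)$ absorbs its term. Each vector of $F$ comes from a tree of depth at most $q$, so $Z(F)$ is a subsum of $f_x^{(q)}$. Thus $f_x^{(q)}$ absorbs every later term in Lemma 2.1. ∎

### 6.1. Well-Structured Programs

*Proof of Theorem 1.1.* It suffices to find one $q$ for which (2) holds at all atoms. Suppose instead that, for each $q$, it fails at some atom $x_q$. Take an infinite nondecreasing subsequence of $(x_q)$, and let $I$ be its set of terms.

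By Theorem 3.1 and Lemma 4.1(b), $A(I)\subseteq\mathrm{cl}(F)$ for some finite $F\subseteq A(I)$. Far enough along the subsequence, $F\subseteq A(x_q)$ and all vectors of $F$ have norm at most $q$. Then (2) holds at $x_q$, a contradiction.

For $p$-stable semirings we take $\pi\equiv p$, so $q$ depends only on the rules and on $p$.

Now suppose the program is effective. For each shape $\tau$, the atoms with a parse tree of shape $\tau$ form an upward-closed set $U_\tau$. Its minimal elements can be computed by recursion on $\tau$. Let $A_k(x)$ be the set of Parikh images of trees for $x$ of depth at most $k$. For $k=1,2,\dots$, test whether

$$\Psi(\tau)\in\mathrm{cl}(A_k(x))$$

for all shapes $\tau$ of depth at most $k+1$ and all minimal $x\in U_\tau$. This is decidable, because deriving a vector $v$ by the closure rule involves only vectors between $0$ and $v$.

The test succeeds at $k=q$ at the latest. When it succeeds, monotonicity gives $A_{k+1}(x)\subseteq\mathrm{cl}(A_k(x))$ for all $x$. Lemma 4.1(a) and induction on depth then give $A(x)\subseteq\mathrm{cl}(A_k(x))$. So the largest size of a shape of depth at most $k$ is a valid bound. ∎

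**Proposition 6.1.** *For every nondecreasing $h:\mathbb N\to\mathbb N$, there is a well-structured set of linear rules that, for every $p$, needs more than $h(p)$ steps over some $p$-stable semiring.*

*Proof.* Compare atoms of the same predicate by their arguments, and take the rules

$$R(n)\leftarrow R(n+1),\qquad R(n)\leftarrow R'(m)\ \text{ if }h(m)\le n,$$
$$R'(m+1)\leftarrow u\otimes R'(m),\qquad R'(m)\leftarrow 1 .$$

Use the semiring of finite subsets of $\mathbb N$ under union and sumset, keeping only the $p+1$ smallest elements of each result. It is $p$-stable, because a sum of $p+1$ positive numbers has $p+1$ distinct smaller partial sums.

For $u=\{1\}$, the final value of $R(0)$ is $\{0,\dots,p\}$. Deriving its element $p$ takes at least $h(p)$ applications of the first rule. ∎

### 6.2. Structures on Which Datalog Terminates

*Proof of Theorem 1.2.* The Boolean semiring is 0-stable, so each of conditions (2) and (3) implies condition (1). Assume condition (1).

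First we show that for any program over $\mathfrak A$, with any costs, the coordinatewise minimal vectors of the sets $A(x)$ have bounded norm. Otherwise there are minimal vectors $v_n\in A(x_n)$ with $|v_n|\to\infty$. After passing to a subsequence, each coordinate is constant or tends to infinity.

A Datalog program can track the constant coordinates, up to their constant values, in its predicate names. This program terminates. So every $x_n$ has a tree of uniformly bounded depth, and hence bounded cost, that agrees with $v_n$ in these coordinates. For large $n$ this contradicts the minimality of $v_n$.

Wedges are also generated by a program over $\mathfrak A$. Its additional predicates record both the root and the hole, and a rule of cost zero produces the empty wedge. Hence, for our given rules, there is an $N$ with the following property:

> Every tree or wedge of size greater than $N$ can be replaced by one with the same root, the same hole if there is one, and a strictly smaller Parikh image.

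Let $\lambda$ be the largest arity of a rule, and put $\beta=1+\lambda N$ and $m=\beta(N+1)$. Consider a tree $T$ for $x$ of size greater than $N$. Its nodes with subtrees of size greater than $N$ form a tree $\Theta$, and $|T|\le\beta|\Theta|$. We select disjoint *pieces* of $T$ of two kinds.

- Each of the $\ell$ leaves of $\Theta$ gives a subtree of $T$.
- The nodes with exactly one child in $\Theta$ form fewer than $2\ell$ maximal chains. Cut each chain into segments of $N+1$ nodes, leaving at most $N$ over. Each of the $s$ segments, with its side subtrees, gives a wedge.

Every piece has size greater than $N$ and at most $m$. Moreover,

$$|\Theta|\le2\ell+2\ell N+s(N+1)\le2(\ell+s)(N+1),$$

so there are at least $|T|/(2m)$ pieces.

Replacing a piece lowers $v=\Psi(T)$ by a vector of the finite set $D=\{g\in\mathbb N^\sigma:0<|g|\le m\}$. Different pieces can be replaced independently. Let $p$ bound $\pi$ on $D$, and let $C=2m|D|$.

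If $|v|>C(p+1)$, then $p+1$ pieces give the same vector $g$. So $A(x)$ contains $v-g,\dots,v-(p+1)g$, and $v$ lies in the closure of these smaller vectors. By induction on $|v|$, inclusion (2) holds at every atom with $q=C(p+1)$. The constant $C$ depends only on the rules, so Lemma 3.2 gives both remaining conditions. ∎

## 7. Convergence of Individual Atoms

By Lemma 3.2, an atom $x$ converges whenever $A(x)$ lies in the closure of a finite subset of itself.

### 7.1. Counter Programs

*Proof of Theorem 1.3.* We show, for arbitrary costs and by induction on $d$, that each atom $x$ has a semilinear set between $A(x)$ and $\mathrm{cl}(A(x))$. By Lemma 4.1(b) this suffices. The case $d=0$ is trivial.

Decorate each node of a parse tree with its label and with all the counters in its head and body. Compare decorations with the same label coordinatewise. Write $T\sqsubseteq T'$ if the ordered tree $T$ embeds homeomorphically into $T'$ without decreasing decorations. By Kruskal's theorem [13], this relation is a wqo.

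Suppose $T\sqsubseteq T'$, and both are trees for $x$. Equal labels have equal arities. So $T'$ is obtained from $T$ by increasing the counters of each node and inserting a possibly empty wedge above each node. If the node derives $R(y)$ in $T$, then its wedge has root $R(y+b')$ and hole $R(y+c')$ for some $b',c'\ge0$. At the root of $T$ we have $b'=0$.

Let $T''\sqsupseteq T$ be another tree for $x$, with corresponding vectors $b'',c''$. Apply both counter increases to each node of $T$. The linear equations remain satisfied. Above the node, place the wedge from $T'$ translated by $b''$, followed by the wedge from $T''$ translated by $c'$. These wedges connect the atoms

$$R(y+b'+b''),\qquad R(y+c'+b''),\qquad R(y+c'+c'').$$

The result is a tree for $x$ into which $T$ embeds, and its cost is $\Psi(T')+\Psi(T'')-\Psi(T)$. Therefore

$$M_T=\{\Psi(T')-\Psi(T):T'\sqsupseteq T\text{ is a tree for }x\}$$

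is a submonoid of $\mathbb N^d$. Since $\sqsubseteq$ is a wqo, $A(x)$ is a finite union of sets $\Psi(T)+M_T$.

For each of them, let $\Lambda=M_T-M_T$. Lemma 4.1(c) gives a linear set $t+\Lambda^+\subseteq\mathrm{cl}(A(x))$ that contains every $v\in\Psi(T)+M_T$ with $v\ge t$. The remaining vectors lie in finitely many slices $\{v\in A(x):v_i=c\}$.

Tracking coordinate $i$ up to $c$ in the predicate names preserves translation invariance, because translation preserves shapes. After deleting that coordinate, the induction hypothesis applies to each slice. ∎

### 7.2. Arbitrary Programs

*Proof of Theorem 1.4.* Take $\pi\equiv1$. We show that every $A\subseteq\mathbb N^d$ lies in the closure of a finite subset of itself. Note that a closed set containing $a\le b$ also contains the *reflection* $2b-a$ of $a$ in $b$.

Suppose that $v_0,v_1,\dots\in A$ and that no term lies in the closure of the earlier ones. Pass to a subsequence in which each coordinate is constant or strictly increasing, and delete the constant coordinates. Let $C$ be the closure of this sequence. By Lemma 4.1(b), we have a contradiction if some linear subset of $C$ contains infinitely many $v_n$.

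For $n\ge1$, the vectors $u_n=v_n-v_0$ are strictly positive, and $v_0+\mathbb Nu_n\subseteq C$. The group $\Lambda$ that they generate is already generated by some $u_1,\dots,u_r$.

We claim that $C$ contains a translate of $M_j=\sum_{i\le j}\mathbb N\,2u_i$ for every $j$. Given a translate of $M_{j-1}$, reflect its box in $v_0+ku_j$ and in $v_0+(k+1)u_j$, for large $k$. The two images together form the box of a translate of $M_j$. This proves the claim. By Lemma 4.1(c), $C$ contains a set $E=a+(2\Lambda)^+$.

Choose a term $b$ of the sequence that is congruent to infinitely many $v_n$ modulo $4\Lambda$. Choose $c\in E$ with $c\ge b$, and then $c'\in E$ with $c'\ge2c-b$. Reflect $b$ in $c$, and reflect the result in each point of $c'+(2\Lambda)^+$. This gives

$$b+2(c'-c)+(4\Lambda)^+\subseteq C.$$

Since $2(c'-c)\in4\Lambda$, this linear set contains all sufficiently large $v_n$ that are congruent to $b$. The first statement follows.

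For the second statement, take the finite subsets of $\mathbb N$ under union and sumset. Identify all sets that contain a nonconstant three-term arithmetic progression. This is a congruence, since such a progression survives unions and sums with nonempty sets.

The quotient is 2-stable. If $u$ contains some $g>0$, then both $u^{(2)}$ and $u^{(3)}$ contain $0,g,2g$. Otherwise both equal $\{0\}$.

With $u=\{1\}$, consider the counter program

$$P(1)\leftarrow1,\qquad P(2n)\leftarrow P(n),\qquad L(0)\leftarrow1,\qquad L(n+1)\leftarrow u\otimes L(n),$$
$$\mathit{Goal}\leftarrow P(n)\otimes L(n).$$

Each iterate of $\mathit{Goal}$ is a finite set of powers of two, and every power of two eventually appears. No three distinct powers of two form an arithmetic progression. So the value changes infinitely often. ∎

## 8. Conclusion

With finitely many weights, stability guarantees termination well beyond finite groundings. It does so for all well-structured programs, and over every structure on which Datalog itself always terminates. In the first setting, the role of Parikh's theorem is played by a semilinear approximation that is exact up to absorption.

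Our bounds are not explicit in the size of the program. Proposition 6.1 rules out a general rate for well-structured programs, but it leaves open whether a fixed Petri net needs only $O(p+1)$ steps. It is also open whether the finitely many atoms that matter to a given query can be identified efficiently in useful subclasses.

## Appendix A. Omitted Proof

*Proof of Lemma 2.1.* Let $t_x^{(q)}$ be the sum over the trees for $x$ of depth at most $q$. There are finitely many shapes of such depth, so this sum exists. Multiplicities saturate at a fixed $k$, so $t_x^{(q)}$ takes only finitely many values as $x$ varies.

Clearly $f^{(0)}=t^{(0)}$. Suppose $f^{(q)}=t^{(q)}$. The family defining $f_x^{(q+1)}$ then has finitely many distinct values, so its sum exists.

Choose a sufficiently large finite set of rules with head $x$. For each of their body atoms, choose a sufficiently large finite set of trees of depth at most $q$. Distributivity expresses $f_x^{(q+1)}$ as the sum over a finite set of trees for $x$ of depth at most $q+1$. By enlarging our choices, we can make this set contain any prescribed finite set of such trees. Hence $f_x^{(q+1)}=t_x^{(q+1)}$. ∎
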